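\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\BR}{\mathrm{BayesRegret}}
\newcommand{\TS}{\pi^{\mathrm{TS}}}
\newcommand{\clip}[1]{\langle #1\rangle}

\title{Thompson Sampling on Logistic Bandits:\\ The Cost of Fragility Is Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the Bayesian regret of Thompson sampling on $d$-dimensional logistic bandits with slope $\beta$. Dong, Ma and Van Roy (2019) stated the bound $\tilde O(\lambda^{-1}\sqrt{d(\eta\vee d)T})$, where $\lambda$ is the worst-case optimal log-odds and $\eta$ is the fragility dimension. We prove the bounds $\tilde O(e^{-\beta\lambda/2}d\sqrt T+\eta d^2)$ and $\tilde O(\sqrt{d(\eta\vee d)T})$, in which the hidden logarithms involve only $d$, $T$ and $\min\{\beta,1/\lambda\}$. Thus fragility costs only an additive term, and the coefficient of $\sqrt T$ decays exponentially with the slope. More generally, for either sign of $\lambda$, the regret is $\tilde O(d\sqrt T+\chi d^2)$, where $\chi\le\min\{4\eta,1+e^\beta\}$ is a statistic that we call the fragility ratio. We show that no policy can improve this last bound in the worst case by more than logarithmic factors.
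\end{abstract}

\section{Introduction}

A \emph{logistic bandit} is a repeated decision problem with binary feedback, in which action $a$ succeeds with probability
\[
\frac{e^{\beta a^\top\theta}}{1+e^{\beta a^\top\theta}}.
\]
The vectors $a$ and $\theta$ lie in the unit ball of $\R^d$. The slope $\beta$ is known, and $\theta$ has to be learned. This is a standard model of learning from clicks.

Early regret bounds multiply $\sqrt T$ by a factor $\kappa$ of order $e^\beta$ \citep{filippi,rvr14}. \citet{dmv} proposed to replace this factor by two geometric statistics, the worst-case optimal log-odds $\lambda$ and the fragility dimension $\eta$. Their main theorem states that, for $\lambda>0$, the Bayesian regret of Thompson sampling is at most
\begin{equation}\label{eq:dmv}
20\lambda^{-1}\sqrt{2d\,(\eta\vee d)\,T\log\Big(3+\frac{3\sqrt{2T}}{2d\lambda}\Big)}.
\end{equation}
They also construct instances on which every policy has regret of order $T\wedge\eta$. This leaves open whether $\eta$ and $1/\lambda$ have to multiply $\sqrt T$. Moreover, \citet{gouv24} point out two gaps in the proof of \eqref{eq:dmv}. The information ratio bound for $\beta>2$ rests on a numerical evaluation, and the rate-distortion theorem that converts it into regret concerns a different information ratio. We use neither step.

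Later work follows two lines. In the frequentist setting, \citet{faury} gave an optimistic algorithm for which $\kappa$ appears only in an additive term. \citet{abeille} obtained a leading term that scales with the reward variance of the optimal action. They also removed $\kappa$ for the unit ball and for sets with few poor actions. \citet{lee} reduced the remaining polynomial dependence on $\beta$. \citet{perneczky} prove a variance-sensitive bound for a Gaussian version of Thompson sampling, after a warm-up whose length scales with $\kappa$.

In the Bayesian setting, \citet{neu} obtained logarithmic dependence on $\beta$ at the price of polynomial dependence on the number of actions. \citet{gouv24} state a regret bound $O(d\lambda^{-1}\sqrt{T\log(\beta T/d)})$ with no dependence on $\eta$; see also \citet{gouv26}. Remark~\ref{rem:gouv} shows that such a bound cannot hold for arbitrary subsets of the unit ball. Their result for $\lambda=1$ is not affected.

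\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|l|}
\hline
Algorithm & Regret upper bound & Notes\\
\hline
Logistic-UCB-2 \citep{faury} & $d\sqrt T+\kappa d^2$ & Frequentist.\\
OFULog \citep{abeille} & $d\sqrt{vT}+\kappa d^2$ & Frequentist.\\
Thompson sampling \citep{neu} & $\sqrt{d|\A|T}$ & Bayesian.\\
Thompson sampling \citep{gouv24} & $d\sqrt T$ & Bayesian, case $\lambda=1$.\\
Thompson sampling \citep{dmv} & $\lambda^{-1}\sqrt{d(\eta\vee d)T}$ & Bayesian, $\lambda>0$.\\
\hline
\textbf{Thompson sampling (this work)} & $e^{-\beta\lambda/2}d\sqrt T+\eta d^2$ & Bayesian, $\lambda\ge0$.\\
 & $\sqrt{d(\eta\vee d)T}$ & Bayesian, $\lambda\ge0$.\\
 & $d\sqrt{vT}+\chi d^2$ & Bayesian, every $\lambda$.\\
\hline
\end{tabular}
\caption{Regret bounds up to logarithmic factors. The first two rows also omit polynomial factors in $\beta$. The statistics $v$, $\eta$ and $\chi$ are defined in Sections~\ref{sec:settings} and~\ref{sec:results}.}
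\end{table}

\medskip\noindent\textbf{Our Contributions.}
For every prior, we show that Thompson sampling has Bayesian regret $\tilde O(e^{-\beta\lambda/2}d\sqrt T+\eta d^2)$. The leading term is smaller than \eqref{eq:dmv} by a factor of order $\lambda^{-1}e^{\beta\lambda/2}\sqrt{1\vee\eta/d}$. For short horizons we prove $\tilde O(\sqrt{d(\eta\vee d)T})$, which is \eqref{eq:dmv} without the factor $1/\lambda$. For $\lambda>0$ both bounds hold uniformly in $\beta$, logarithms included. When the slope is very large, the regret is only $\tilde O(\eta d)$.

We then drop the sign condition on $\lambda$ and replace $\eta$ by the fragility ratio $\chi\le\min\{4\eta,1+e^\beta\}$. The resulting bound is optimal among all policies in $d$, $\chi$ and $T$, up to logarithmic factors. We do not know whether the power of $d$ in the additive term is optimal when that term is expressed through $\eta$. All our guarantees are Bayesian, so they do not imply the frequentist results above.

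\medskip\noindent\textbf{Notations.}
The unit ball and unit sphere of $\R^d$ are $\mathbf B_d$ and $\mathbf S_{d-1}$. We write $\vee$ and $\wedge$ for maximum and minimum, and $\clip{x}=|x|\wedge1$. The relative entropy between Bernoulli distributions with means $p$ and $q$ is $\kl(p,q)$. The letter $C$ denotes a universal constant whose value may change from line to line.

\section{Problem Settings}\label{sec:settings}

An instance $\mathcal L=(\A,\Theta,\beta,\rho)$ consists of finite sets $\A,\Theta\subset\mathbf B_d$, a slope $\beta>0$, and a prior $\rho$ on $\Theta$ from which the true parameter $\theta^*$ is drawn. Let
\[
\phi(x)=\frac{e^x}{1+e^x},\qquad \phi'=\phi(1-\phi),\qquad \mu(a,\theta)=\phi(\beta a^\top\theta).
\]
For each $\theta$ fix an action $\alpha(\theta)$ maximizing $a^\top\theta$ over $\A$, and put $\mu^*(\theta)=\mu(\alpha(\theta),\theta)$. At stage $t$ a policy $\pi$ chooses $A_t\in\A$ and receives a Bernoulli reward $R_t$ with mean $\mu(A_t,\theta^*)$. Its Bayesian regret is
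\[
\BR(T;\mathcal L,\pi)=\E\sum_{t=1}^T\big(\mu^*(\theta^*)-\mu(A_t,\theta^*)\big).
\]

Thompson sampling, denoted by $\TS$, draws $\theta_t$ from the posterior $\rho_t$ and plays $A_t=\alpha(\theta_t)$. We write $\hist_t=(\theta_1,R_1,\dots,\theta_t,R_t)$, so that $\rho_t=\P(\theta^*\in\cdot\mid\hist_{t-1})$, and $\E_{t-1}=\E[\,\cdot\mid\hist_{t-1}]$. Given $\hist_{t-1}$, the variables $\theta_t$ and $\theta^*$ are independent with common law $\rho_t$.

The worst-case optimal log-odds and the largest variance of an optimal reward are
\[
\lambda=\min_{\theta\in\Theta}\alpha(\theta)^\top\theta,\qquad
v=\max_{\theta\in\Theta}\mu^*(\theta)\big(1-\mu^*(\theta)\big).
\]
We always have $v\le1/4$. If $\lambda\ge0$, then $v=\phi'(\beta\lambda)\le e^{-\beta\lambda}$. Our logarithmic factor is
\[
L=\log\big(3dT(1+\bar\beta)\big),\qquad
\bar\beta=\begin{cases}\beta\wedge\lambda^{-1}&\text{if }\lambda>0,\\ \beta&\text{if }\lambda\le0.\end{cases}
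\]

\section{Main Results}\label{sec:results}

The simplest case is the one in which every parameter is its own optimal action.

\begin{theorem}\label{thm:aligned}
If $\A=\Theta\subset\mathbf S_{d-1}$, then for every slope and every prior,
\[
\BR(T;\mathcal L,\TS)\le C\min\Big\{d\sqrt{T\log(6dT)},\ \ e^{-\beta/2}d\sqrt{T\log(6dT)}+d^3\log^2(6dT)\Big\}.
\]
\end{theorem}

For general sets we need the following statistic.

\begin{definition}[\citealp{dmv}]
The \emph{fragility dimension} $\eta$ is the largest size of a set $F\subseteq\Theta$ such that $\alpha(\theta')^\top\theta<0$ for all distinct $\theta,\theta'\in F$.
\end{definition}

\begin{example}\label{ex:aligned}
If $\A=\Theta\subset\mathbf S_{d-1}$, then $\lambda=1$. Also $\eta\le d+1$, because at most $d+1$ vectors in $\R^d$ have pairwise negative inner products \citep[Appendix~D.1]{dmv}.
\end{example}

Our main theorem is the following. By Example~\ref{ex:aligned}, it contains Theorem~\ref{thm:aligned}.

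\begin{theorem}\label{thm:main}
For every instance with $\lambda\ge0$ and every $T\ge1$:
\begin{enumerate}
\item[(a)] $\BR(T;\mathcal L,\TS)\le C\big(e^{-\beta\lambda/2}\,d\sqrt{TL}+\eta d^2L^2\big)$;
\item[(b)] $\BR(T;\mathcal L,\TS)\le C\sqrt{d(\eta\vee d)TL}$;
\item[(c)] if $\beta\lambda\ge8d\log(2T)$, then $\BR(T;\mathcal L,\TS)\le C\eta dL$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\lambda>0$ we have $L\le\log(6d^3)+2\log(3+\sqrt T/(d\lambda))$. If $T\ge d^3$, this is at most a constant times the logarithm in \eqref{eq:dmv}.
\end{remark}

\begin{remark}
Some dependence on $\bar\beta$ is necessary. Let $d=2$ and $N=2^{T+2}$. For $1\le i,j\le N$ take $a^i=4^i(1,-i)$ and $\theta^j=(j+\frac12,1)$, scaled into $\mathbf B_2$ by a common factor, with the uniform prior. Then $\alpha(\theta^j)=a^j$, and $(a^i)^\top\theta^j$ is positive for $i\le j$ and negative for $i>j$. Hence $\lambda>0$ and $\eta=1$. Given the internal randomness of the policy, $\theta_t$ has at most $2^T$ possible values, so $\P(\theta_t=\theta^*)\le1/4$. By symmetry, $\P(A_t^\top\theta^*<0)\ge3/8$. The regret therefore exceeds $T/3$ for large $\beta$.
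\end{remark}

Part (a) is a special case of a bound that needs no assumption on $\lambda$. It uses the largest factor by which one round of Thompson sampling can fall short of the optimal reward.

\begin{definition}
A set $B\subseteq\Theta$ is \emph{level} if $\mu^*(\theta)\le2\mu^*(\theta')$ for all $\theta,\theta'\in B$. The \emph{fragility ratio} is
\[
\chi=\max_q\ \frac{\sum_{\theta}q(\theta)\,\mu^*(\theta)}{\sum_{\theta,\theta'}q(\theta)q(\theta')\,\mu(\alpha(\theta'),\theta)},
\]
where $q$ ranges over the probability distributions on $\Theta$ with level support.
\end{definition}

Since $\mu\ge\phi(-\beta)$, we have $1\le\chi\le1+e^\beta$. Proposition~\ref{prop:turan} shows that $\chi\le4\eta$.

\begin{theorem}\label{thm:general}
For every instance and every $T\ge1$,
\[
\BR(T;\mathcal L,\TS)\le C\big(d\sqrt{vTL}+\chi d^2L^2\big).
\]
\end{theorem}

Both terms are necessary.

\begin{theorem}\label{thm:lower}\leavevmode
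\begin{enumerate}
\item[(a)] Let $d\ge2$, $T\ge1$ and $0<v_0\le1/10$. There is an instance with $\lambda>0$, $\eta=1$ and $v=v_0$ on which every policy has Bayesian regret at least $\frac1{12}\min\{v_0T,(d-1)\sqrt{v_0T}\}$.
\item[(b)] Let $b\ge2$ and $d\ge1+40b^3$. There is an instance with $\beta=1/\lambda=2b$ and $\chi\le e^b$ such that, for every policy $\pi$ and every $T$,
\[
\BR(T;\mathcal L,\pi)\ge\frac1{10}\min\Big\{T,\ \Big\lfloor\frac{e^b(d-1)^2}{256\,b^4}\Big\rfloor\Big\}.
\]
\item[(c)] For every $\A$, $\Theta$ and $\beta$, there are a prior and a horizon for which Thompson sampling has Bayesian regret at least $\chi/16-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\chi_0\ge e^3$ and $d\ge1+40\log^3\chi_0$, and consider the instances with $\chi\le\chi_0$ and $\bar\beta\le2\log\chi_0$. By Theorems~\ref{thm:general} and~\ref{thm:lower}, the best achievable worst-case Bayesian regret over this class is $\min\{T,\,d\sqrt T+\chi_0d^2\}$, up to factors polylogarithmic in $d$, $T$ and $\chi_0$. Thompson sampling attains it. The linear dependence on $\eta$ in Theorem~\ref{thm:main}(a) and (c) is also necessary, by the construction in \citet[Section~5]{dmv}.
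\end{remark}

\begin{remark}\label{rem:gouv}
In Theorem~\ref{thm:lower}(b), take $d=1+\lceil40b^3\rceil$ and $T=\lfloor e^b\rfloor$, and let $b\to\infty$. The regret is at least $T/10$, while $d$, $\beta$ and $1/\lambda$ are polylogarithmic in $T$. Hence no bound of the form $\mathrm{poly}(d,\beta,1/\lambda,\log T)\sqrt T$ holds for all instances with $\lambda>0$.
\end{remark}

\section{Main Devices in the Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}

Consider the log-odds of the action played under the sampled and the true parameter,
\[
X_t=\beta A_t^\top\theta_t,\qquad Y_t=\beta A_t^\top\theta^*.
\]
Since $\theta_t$ and $\theta^*$ have the same law,
\begin{equation}\label{eq:regret}
\BR(T;\mathcal L,\TS)=\E\sum_{t=1}^T\big(\phi(X_t)-\phi(Y_t)\big).
\end{equation}
Let $\bar\mu_t(a)=\sum_\theta\rho_t(\theta)\mu(a,\theta)$, and define
\[
g_t=\E_{t-1}\,\kl\big(\mu(A_t,\theta^*),\bar\mu_t(A_t)\big),\qquad
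\I_T=\sum_{t=1}^T\E g_t,\qquad
S_T=\E\sum_{t=1}^T\phi'(Y_t)\,\ind(X_t-Y_t>1).
\]
Here $g_t$ is the information gained about $\theta^*$ at stage $t$, and $\I_T=I(\theta^*;\hist_T)$. The quantity $S_T$ is the total reward variance of the stages at which the sample is far too optimistic. This section states three devices. Appendix~\ref{app:main} combines them, and the remaining appendices prove them.

\subsection{Information Ratio}

\citet{rvr16} bound the information ratio of a linear bandit by comparing the trace of a low-rank matrix with its Frobenius norm. A logistic reward saturates, so information controls only truncated differences of log-odds. The comparison survives this truncation.

\begin{lemma}\label{lem:rank}
Let $Z,Z'$ be i.i.d.\ with finitely many values. Let $U,V$ be functions into $\R^d$, and let $w$ be a nonnegative function. Then
\[
\Big(\E\big[w(Z)\clip{U(Z)^\top V(Z)}\big]\Big)^2\le4d\;\E\big[w(Z)w(Z')\clip{U(Z)^\top V(Z')}^2\big].
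\]
\end{lemma}

\begin{proposition}\label{prop:ratio}
For every instance, every stage $t$ and every $u>0$,
\begin{equation}\label{eq:local}
\E_{t-1}\big[\phi'(Y_t)\,\ind(\phi'(Y_t)\le u)\,\clip{X_t-Y_t}\big]\le32\sqrt{u\,d\,g_t}.
\end{equation}
If $\lambda\ge0$, then also
\begin{equation}\label{eq:ratio}
\E_{t-1}\big[\phi(X_t)-\phi(Y_t)\big]\le\big(134\sqrt d+4\sqrt\eta\big)\sqrt{g_t}.
\end{equation}
\end{proposition}

Thus the information ratio is $O(\eta\vee d)$, with no dependence on $\lambda$ or $\beta$.

\subsection{Total Information}

A covering argument gives $\I_T=O(d\log(2+\beta T))$, as in \citet{neu} and \citet{gouv24}. To obtain a bound that is uniform in $\beta$, we use the fact that Thompson sampling only plays actions that have margin $\lambda$ under a parameter consistent with the data.

\begin{proposition}\label{prop:info}
For every instance, $\I_T\le CdL$ and $S_T\le Cd^2L^2$. If $\beta\lambda\ge8d\log(2T)$, then $S_T\le CdL$.
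\end{proposition}

\subsection{Fragility Dimension}

The first assertion below is essentially the Tur\'an-type inequality of \citet{dmv}.

\begin{proposition}\label{prop:turan}
If $\theta,\theta'$ are i.i.d.\ on $\Theta$, then $\P\big(\theta'=\theta\text{ or }\alpha(\theta')^\top\theta\ge0\big)\ge1/(2\eta)$. Consequently $\chi\le4\eta$.
\end{proposition}

Suppose that the parameters with poor optimal actions have posterior mass $m$. They cause regret of order $m$, but Proposition~\ref{prop:turan} guarantees information of order only $m^2/\eta$. This is why a one-stage analysis produces $\sqrt{\eta T}$. We instead follow the logarithm of their mass over time. Unless their actions succeed often, it falls at a rate of order $m/\eta$, which is linear in the regret.

\begin{proposition}\label{prop:elim}
For each $\theta\in\Theta$ let $B(\theta)\subseteq\Theta$ be a level set, and put $\xi_t=\ind(\theta_t\in B(\theta^*))$. Then
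\[
\E\sum_{t=1}^T\xi_t\,\phi(X_t)\le1+2\chi\Big(\I_T+\log(1+T)+\E\sum_{t=1}^T\xi_t\,\phi(Y_t)\Big).
\]
\end{proposition}

\section{Proof of Theorem~\ref{thm:lower}}

Parts (a) and (b) use one family of instances. Let $n=d-1$, let $b,c>0$, and put $\beta=2(b\vee c)$. For $s,\sigma\in\{-1,1\}^n$ define
\[
a^s=\frac1{\sqrt2}\Big(1,\frac s{\sqrt n}\Big),\qquad
\theta^\sigma=\frac{\sqrt2}\beta\Big(c-b,\frac{b\,\sigma}{\sqrt n}\Big),
\]
and let $\sigma$ be uniform. These vectors lie in $\mathbf B_d$, and
\[
\beta(a^s)^\top\theta^\sigma=c-b+bz,\qquad z=s^\top\sigma/n.
\]
Thus $\alpha(\theta^\sigma)=a^\sigma$, $\lambda=c/\beta$ and $v=\phi'(c)$. Flipping one coordinate of $\sigma$ changes each log-odds by $2b/n$. We also use the inequality
\begin{equation}\label{eq:klupper}
\kl(\phi(x),\phi(y))\le\tfrac12(x-y)^2\max_{u\text{ between }x\text{ and }y}\phi'(u),
\end{equation}
which is Taylor's theorem for $\log(1+e^x)$.

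\medskip\noindent\emph{Part (a).}
This is Assouad's method. Choose $c>2$ with $\phi'(c)=v_0$, and let $b=1\wedge n/(6\sqrt{v_0T})$. All log-odds lie in $[c-2,c]$. Hence $\eta=1$, and $v_0\le\phi'\le e^2v_0$ on this range.

By \eqref{eq:klupper}, the laws of the history under two neighboring values of $\sigma$ have relative entropy at most $2e^2v_0b^2T/n^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So at each stage, each coordinate of the chosen $s$ differs from that of $\sigma$ with probability at least $1/4$. Each such coordinate costs at least $2v_0b/n$. The regret is therefore at least $v_0bT/2$, which proves (a).

\medskip\noindent\emph{Part (b).}
Take $c=1$. For $x\le1$ we have $\phi(x)\ge\phi(1)e^{x-1}$. If $s$ and $\sigma$ are i.i.d.\ with any law, then $\E z\ge0$. Jensen's inequality gives $\E\phi(1-b+bz)\ge\phi(1)e^{-b}$, so $\chi\le e^b$.

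We now show that finding a correlated action takes a long time. \citet{rajaraman} use information bounds for the same purpose in ridge bandits. Regret is nondecreasing in $T$, so assume $T\le e^bn^2/(256b^4)$. Let $H$ be the sequence of actions and rewards, and let $z_t$ be the value of $z$ at stage $t$. Let $\mathcal E$ be the event that $z_t>1/b$ for some $t\le T$.

Run the policy in a clipped model with log-odds $1-b+(bz\wedge1)$. Outside $\mathcal E$ the two models give each pair $(\sigma,H)$ the same probability, so $\P(\mathcal E)$ is the same in both. In the clipped model $\phi'\le e^{2-b}$. Independence of the coordinates of $\sigma$ and \eqref{eq:klupper} give
\[
I(\sigma;H)\le\sum_{i=1}^nI(\sigma_i;H\mid\sigma_{-i})\le nT\cdot\frac{2e^{2-b}b^2}{n^2}\le\frac{e^2n}{128\,b^2}.
\]
If $\sigma$ were independent of $H$, Hoeffding's inequality would bound the probability of $\mathcal E$ by $Te^{-n/(2b^2)}\le e^{-n/(4b^2)}$. Here we used $\log T\le b+2\log n\le n/(4b^2)$, which holds for $b\ge2$ and $n\ge40b^3$. The data processing inequality now yields
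\[
\P(\mathcal E)\le\frac{I(\sigma;H)+\log2}{n/(4b^2)}\le\frac{e^2}{32}+\frac{\log2}{20}<\frac12.
\]
Outside $\mathcal E$ every stage costs at least $\phi(1)-\phi(0)>1/5$. This proves (b).

\medskip\noindent\emph{Part (c).}
Take as prior a distribution $q$ attaining $\chi$, and let $M$ be the maximum of $\mu^*$ on its support. The denominator $r$ in the definition of $\chi$ satisfies $r\le M/\chi$. Let $\tau$ be the time of the first success.

Consider an auxiliary run of Thompson sampling in which every reward is reported as $0$. In this run put $Q_t=\sum_\theta q(\theta)\prod_{s\le t}(1-\mu(A_s,\theta))$. Then $\P(\tau>T)=\E Q_T$. Moreover $\rho_t\le q/Q_{t-1}$ and $Q_t=Q_{t-1}(1-\bar\mu_t(A_t))$, so
\[
\E[Q_{t-1}^2-Q_t^2]\le2\,\E[Q_{t-1}^2\,\bar\mu_t(A_t)]\le2r.
\]
For $T=\lfloor\chi/(4M)\rfloor$ we obtain $\P(\tau>T)\ge\E Q_T^2\ge1-2rT\ge1/2$. Counting only stages $t\le\tau$ of the actual run, and using $\mu^*\ge M/2$, the regret is at least
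\[
\sum_{t=1}^T\Big(\frac M2\,\P(\tau\ge t)-\P(\tau=t)\Big)\ge\frac{MT}4-\frac12\ge\frac\chi{16}-1.
\]
This proves (c).\qed

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{app:main}

We first record some elementary facts. The functions $\log\phi$, $\log(1-\phi)$ and $\log\phi'$ are $1$-Lipschitz. The last of these statements is the self-concordance property used by \citet{faury}. For $x\ge y$,
\begin{equation}\label{eq:diff}
\phi(x)-\phi(y)=\phi(x)\big(1-\phi(y)\big)(1-e^{y-x})\le\frac{\phi(x)}{\phi(y)}\,\phi'(y)\,\clip{x-y}.
\end{equation}
Let $h$ be the Hellinger distance, $h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Then
\begin{equation}\label{eq:hkl}
q/2-p\le h^2(p,q)\le\kl(p,q).
\end{equation}
The first inequality follows from $2\sqrt{pq}\le q/2+2p$, and the second is standard. Finally, for all real $x,y$,
\begin{equation}\label{eq:hlower}
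\phi'(y)\,\clip{x-y}^2\le16\,h^2\big(\phi(x),\phi(y)\big).
\end{equation}
To see this, let $\omega=\arcsin\sqrt\phi$, so that $\omega'=\frac12\sqrt{\phi'}$. The angle $\delta=|\omega(x)-\omega(y)|$ is at most $\pi/2$ and at least $\frac12e^{-1/2}\sqrt{\phi'(y)}\,\clip{x-y}$. The corresponding chord is $h=2\sin(\delta/2)\ge0.9\,\delta$, and $0.45\,e^{-1/2}>1/4$.

\medskip
We split the stages in \eqref{eq:regret} into three kinds. The third kind parallels the detrimental actions of \citet{abeille}. Stages with $X_t<Y_t$ contribute negatively and are discarded.

\medskip\noindent\emph{Stages with $0\le X_t-Y_t\le1$.}
Here $\phi(X_t)\le e\,\phi(Y_t)$ and $\phi'(Y_t)\le e\,\phi'(X_t)\le ev$. Apply \eqref{eq:diff}, then \eqref{eq:local} with $u=ev$, then the Cauchy--Schwarz inequality. These stages contribute at most
\[
32e\sum_{t=1}^T\E\sqrt{ev\,d\,g_t}\le144\sqrt{v\,d\,T\,\I_T}.
\]

\noindent\emph{Stages with $X_t-Y_t>1$ and $Y_t\ge0$.}
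Here $\phi(X_t)-\phi(Y_t)\le1-\phi(Y_t)\le2\phi'(Y_t)$. These stages contribute at most $2S_T$.

\medskip\noindent\emph{Stages with $X_t-Y_t>1$ and $Y_t<0$.}
We bound the summand by $\phi(X_t)=\mu^*(\theta_t)$. For $k\ge1$ define the level sets
\[
B_k(\theta)=\big\{\theta':\ \beta\,\alpha(\theta')^\top(\theta'-\theta)>1,\quad \alpha(\theta')^\top\theta<0,\quad 2^{-k}\le\mu^*(\theta')<2^{1-k}\big\}.
\]
A stage is of this kind exactly when $\theta_t$ lies in one of the disjoint sets $B_k(\theta^*)$. Put $n=1$ if $\lambda\ge0$, and $n=\lceil\log_2(2T)\rceil$ otherwise. The sets with $k>n$ are empty in the first case, and they contribute at most $1$ in total in the second. Apply Proposition~\ref{prop:elim} to each $k\le n$. Since $\phi(Y_t)\le2\phi'(Y_t)$ when $Y_t<0$, the total contribution is at most
\[
1+n+2\chi\big(n\,\I_T+n\log(1+T)+2S_T\big).
\]

Adding the three contributions and using $\chi\ge1$, we obtain
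\begin{equation}\label{eq:master}
\BR(T;\mathcal L,\TS)\le144\sqrt{v\,d\,T\,\I_T}+6\chi S_T+2n\chi\big(\I_T+\log(1+T)+1\big).
\end{equation}
Since $n\le CL$, Proposition~\ref{prop:info} gives Theorem~\ref{thm:general}.

Theorem~\ref{thm:main}(a) follows from $v\le e^{-\beta\lambda}$ and $\chi\le4\eta$. Under the hypothesis of part (c), we have $vT\le1$, $n=1$ and $S_T\le CdL$, so \eqref{eq:master} is at most $C\eta dL$. For part (b), sum \eqref{eq:ratio} over $t$ and use the Cauchy--Schwarz inequality. The regret is at most $(134\sqrt d+4\sqrt\eta)\sqrt{T\,\I_T}$, and $\I_T\le CdL$.\qed

\section{Proof of Proposition~\ref{prop:ratio}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We may assume $\E w(Z)>0$. Reweighting the law of $Z$ by $w/\E w(Z)$ reduces the claim to $w\equiv1$. Next multiply each $U(z)$ by a scalar in $[-1,1]$, so that $U(z)^\top V(z)$ is replaced by $\clip{U(z)^\top V(z)}$. This preserves the left side and does not increase the right side. Put
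\[
\Delta=\E\big[U(Z)^\top V(Z)\big],\qquad \varepsilon=\E\big[\clip{U(Z)^\top V(Z')}^2\big].
\]

Take i.i.d.\ copies $Z_1,\dots,Z_n$ and let $G_{ij}=U(Z_i)^\top V(Z_j)$, so that $G_{ii}\in[0,1]$. Let $J$ be the set of $i$ such that $|G_{ij}|\le1$ for all $j$. The principal submatrix $G_J$ has at most $d$ nonzero singular values $s_k$. Therefore
\[
2\operatorname{tr}G_J-\|G_J\|_F^2\le\sum_k(2s_k-s_k^2)\le d.
\]
Since $2G_{ii}-G_{ii}^2\ge G_{ii}$, this gives
\[
\sum_{i\in J}G_{ii}\le d+\sum_{i\in J}\sum_{j\ne i}\clip{G_{ij}}^2.
\]
For $i\notin J$ we have $G_{ii}\le1\le\sum_{j\ne i}\clip{G_{ij}}^2$. Adding these inequalities and taking expectations,
\[
n\Delta\le d+n(n-1)\varepsilon\qquad\text{for all }n\ge1.
\]
We may assume $\Delta>0$, which forces $\varepsilon>0$. For $n=\lceil\Delta/(2\varepsilon)\rceil$ we have $(n-1)\varepsilon\le\Delta/2$. Hence $d\ge n\Delta/2\ge\Delta^2/(4\varepsilon)$.
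\end{proof}

\begin{proof}[Proof of \eqref{eq:local}]
Condition on $\hist_{t-1}$, and let $\theta',\theta''$ be two further independent draws from $\rho_t$. Apply Lemma~\ref{lem:rank} with $Z=(\theta_t,\theta^*)$, $Z'=(\theta',\theta'')$ and
\[
U(Z)=\beta A_t,\qquad V(Z)=\theta_t-\theta^*,\qquad w(Z)=\phi'(Y_t)\,\ind(\phi'(Y_t)\le u).
\]
We have $w(Z')\le u$ and
\[
\clip{U(Z)^\top V(Z')}^2\le2\clip{\beta A_t^\top\theta'-Y_t}^2+2\clip{\beta A_t^\top\theta''-Y_t}^2.
\]
By \eqref{eq:hlower}, the square of the left side of \eqref{eq:local} is at most
\[
256\,u\,d\;\E_{t-1}\,h^2\big(\mu(A_t,\theta'),\mu(A_t,\theta^*)\big).
\]
The triangle inequality through $\bar\mu_t(A_t)$ and \eqref{eq:hkl} bound the last expectation by $4g_t$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ratio}]
Condition on $\hist_{t-1}$. The following three events cover all outcomes.

On the event $\phi(Y_t)\ge1/8$, inequality \eqref{eq:diff} gives $\phi(X_t)-\phi(Y_t)\le8\phi'(Y_t)\clip{X_t-Y_t}$. By \eqref{eq:local} with $u=1/4$, this event contributes at most $128\sqrt{dg_t}$.

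The event that $\phi(Y_t)<1/8$ and $\bar\mu_t(A_t)>1/4$ has probability at most $8\,\E_{t-1}|\phi(Y_t)-\bar\mu_t(A_t)|$. By Pinsker's inequality this is at most $8\sqrt{g_t/2}\le6\sqrt{g_t}$.

The last event is $\theta_t\in B$, where $B=\{\theta:\bar\mu_t(\alpha(\theta))\le1/4\}$. Let $m=\rho_t(B)$, and suppose $m>0$. Apply Proposition~\ref{prop:turan} to $\rho_t(\cdot\mid B)$. Because $\lambda\ge0$, it shows that with probability at least $m^2/(2\eta)$ we have $\theta_t,\theta^*\in B$ and $Y_t\ge0$. In that case $\phi(Y_t)-\bar\mu_t(A_t)\ge1/4$, so the relative entropy defining $g_t$ is at least $1/8$. Hence $m\le4\sqrt{\eta g_t}$.

On the last two events we bound $\phi(X_t)-\phi(Y_t)$ by $1$. Adding the three contributions proves \eqref{eq:ratio}.
\end{proof}

\section{Proof of Proposition~\ref{prop:info}}

\subsection{Bounds for Moderate $\beta$}

The bounds in this subsection hold for every instance, but they grow with $\log\beta$. We begin with a weighted form of the eluder counting argument of \citet{rvr13}.

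\begin{lemma}\label{lem:count}
Let $\Lambda\ge1$, $M>0$ and $n\le T$. For $t\le n$, let $w_t\in[0,1]$, $a_t\in\mathbf B_d$ and $u_t\in M\mathbf B_d$ satisfy
\[
a_t^\top u_t\ge1,\qquad\sum_{s<t}w_s\clip{a_s^\top u_t}^2\le\Lambda.
\]
Then $\sum_tw_t\le10\,\Lambda\,d\log(1+TM^2)$.
\end{lemma}

\begin{proof}
Select each index $t$ independently with probability $w_t/(2\Lambda)$. Let $J$ consist of the selected $t$ for which the sum of $\clip{a_s^\top u_t}^2$ over selected $s<t$ is less than $1$. This sum has mean at most $1/2$, and it is independent of whether $t$ is selected. By Markov's inequality, $\E|J|\ge\sum_tw_t/(4\Lambda)$.

For $t\in J$ no term of the sum is truncated. So the matrix $W_t=M^{-2}I+\sum_{s\in J,\,s<t}a_sa_s^\top$ satisfies $u_t^\top W_tu_t\le2$. Since $a_t^\top u_t\ge1$, the Cauchy--Schwarz inequality gives $a_t^\top W_t^{-1}a_t\ge1/2$. Each element of $J$ therefore multiplies the determinant by at least $3/2$, and $(3/2)^{|J|}\le(1+TM^2)^d$. The claim follows from $4/\log(3/2)<10$.
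\end{proof}

Partition $\Theta$ into $N\le(1+4\beta T)^d$ cells of diameter at most $1/(\beta T)$, and let $\mathcal C(\theta)$ be the cell containing $\theta$. Define
\[
\ell(\theta)=\prod_{t=1}^T\mu(A_t,\theta)^{R_t}\big(1-\mu(A_t,\theta)\big)^{1-R_t},\qquad
\bar\ell=\sum_\theta\rho(\theta)\,\ell(\theta).
\]
By Bayes' rule, $\bar\ell$ is the same product with $\bar\mu_t(A_t)$ in place of $\mu(A_t,\theta)$. Within a cell, $\log\ell$ varies by at most $1$. Hence
\begin{equation}\label{eq:cell}
\bar\ell/\ell(\theta)\ge\rho(\mathcal C(\theta))/e.
\end{equation}
It follows that
\begin{equation}\label{eq:Ismall}
\I_T=\E\log\frac{\ell(\theta^*)}{\bar\ell}\le1+\log N\le1+d\log(1+4\beta T).
\end{equation}

To bound $S_T$ we use the standard Hellinger moment bound \citep[see][]{zhang}. Let
\[
D_t(\theta)=\sum_{s\le t}h^2\big(\mu(A_s,\theta),\bar\mu_s(A_s)\big).
\]
Since $\sqrt{pq}+\sqrt{(1-p)(1-q)}=1-h^2(p,q)/2\le e^{-h^2(p,q)/2}$, conditioning one stage at a time gives
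\[
\E\Big[\sqrt{\bar\ell/\ell(\theta)}\;e^{D_T(\theta)/2}\ \Big|\ \theta^*=\theta\Big]\le1.
\]
Together with \eqref{eq:cell}, this yields $\E e^{D_T(\theta^*)/2}\le\sqrt e\sum_{\mathcal C}\sqrt{\rho(\mathcal C)}\le\sqrt{eN}$. With $\Lambda_0=\log(eNT^4)$, Markov's inequality gives $\P(D_T(\theta^*)>\Lambda_0)\le T^{-2}$.

As in \citet{rvr14}, such a statement transfers to the samples. The pairs $(\hist_{t-1},\theta_t)$ and $(\hist_{t-1},\theta^*)$ have the same law, so $\P(D_{t-1}(\theta_t)>\Lambda_0)\le T^{-2}$ for each $t\le T$. Outside an event of probability at most $2/T$, inequality \eqref{eq:hlower} and the triangle inequality now give, for all $t\le T$,
\[
\sum_{s<t}\phi'(Y_s)\,\clip{\beta A_s^\top(\theta_t-\theta^*)}^2\le32\big(D_{t-1}(\theta_t)+D_{t-1}(\theta^*)\big)\le64\Lambda_0.
\]
Apply Lemma~\ref{lem:count} to the stages with $X_t-Y_t>1$, taking $w_t=\phi'(Y_t)$, $a_t=A_t$, $u_t=\beta(\theta_t-\theta^*)$ and $M=2\beta$. On the exceptional event the sum defining $S_T$ is at most $T/4$. Hence
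\begin{equation}\label{eq:Ssmall}
S_T\le640\,\Lambda_0\,d\log(1+4\beta^2T)+\tfrac12\le Cd^2\log^2\big(3T(1+\beta)\big).
\end{equation}

\subsection{Bounds for Large $\beta$}

Suppose $\lambda>0$ and fix $\varepsilon\in(0,\lambda)$. We predict the rewards by volume, as in cutting-plane methods for learning halfspaces \citep{maass}. Define the convex bodies
\[
K_t=\big\{u\in\mathbf B_d:\ (2R_s-1)A_s^\top u\ge-\varepsilon\ \text{ for all }s<t\big\}.
\]
For $r\in\{0,1\}$, let $f_t(r)$ be the fraction of the volume of $K_t$ on which $(2r-1)A_t^\top u\ge-\varepsilon$. Both fractions are positive, and they are determined by $\hist_{t-1}$ and $\theta_t$. Since $\varepsilon\mathbf B_d\subseteq K_{T+1}$,
\begin{equation}\label{eq:volume}
\prod_{t=1}^Tf_t(R_t)=\frac{\operatorname{vol}K_{T+1}}{\operatorname{vol}K_1}\ge\varepsilon^d.
\end{equation}
At each stage, $(2R_s-1)A_s^\top\theta^*<-\varepsilon$ has probability at most $\phi(-\beta\varepsilon)\le e^{-\beta\varepsilon}$. The body $K_t$ is a function of $\hist_{t-1}$, so
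\begin{equation}\label{eq:inK}
\P(\theta_t\notin K_t)=\P(\theta^*\notin K_t)\le Te^{-\beta\varepsilon}.
\end{equation}

We claim that
\begin{equation}\label{eq:overlap}
f_t(0)+f_t(1)\le1+2d\varepsilon/\lambda\qquad\text{whenever }\theta_t\in K_t.
\end{equation}
Let $x=A_t^\top\theta_t\ge\lambda$ and $\gamma=(x-\varepsilon)/(x+\varepsilon)$. By convexity, the map $u\mapsto\theta_t+\gamma(u-\theta_t)$ sends $K_t\cap\{A_t^\top u\ge-\varepsilon\}$ into $K_t\cap\{A_t^\top u\ge\varepsilon\}$. Hence $\gamma^df_t(1)\le1-f_t(0)$. It follows that $f_t(0)+f_t(1)-1\le1-\gamma^d\le2d\varepsilon/\lambda$, which proves \eqref{eq:overlap}.

\medskip\noindent\emph{Bound on $\I_T$.}
The quantity $\E g_t$ is at most the conditional entropy of $R_t$ given $(\hist_{t-1},\theta_t)$. That entropy is at most the expected logarithmic loss of the forecast $f_t(r)/(f_t(0)+f_t(1))$. By \eqref{eq:volume}--\eqref{eq:overlap},
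\[
\I_T\le d\log\frac1\varepsilon+\sum_{t=1}^T\E\log\big(f_t(0)+f_t(1)\big)
\le d\log\frac1\varepsilon+\frac{2dT\varepsilon}\lambda+T^2e^{-\beta\varepsilon}.
\]
Taking $\varepsilon=\lambda/(2T)$ gives
\begin{equation}\label{eq:Ilarge}
\I_T\le d\log(2T/\lambda)+d+1\qquad\text{if }\beta\lambda\ge4T\log(2T).
\end{equation}

\noindent\emph{Bound on $S_T$.}
Take $\varepsilon=\lambda/(4d)$, and guess that $R_t$ is a maximizer of $f_t$. Given $\theta^*$, $\hist_{t-1}$ and $\theta_t$, any guess is wrong with probability at least $\phi(Y_t)\wedge(1-\phi(Y_t))\ge\phi'(Y_t)$. So $S_T$ is at most the expected number of wrong guesses.

If $\theta_t\in K_t$ and the guess is wrong, then $f_t(R_t)\le3/4$ by \eqref{eq:overlap}. By \eqref{eq:volume} this happens at most $d\log(1/\varepsilon)/\log(4/3)$ times. By \eqref{eq:inK}, the expected number of stages with $\theta_t\notin K_t$ is at most $T^2e^{-\beta\varepsilon}$. Therefore
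\begin{equation}\label{eq:Slarge}
S_T\le4d\log(4d/\lambda)+1\qquad\text{if }\beta\lambda\ge8d\log(2T).
\end{equation}

\subsection{Combining the Bounds}

If the condition in \eqref{eq:Ilarge} holds, then $\bar\beta=1/\lambda$ and $\I_T\le CdL$. Otherwise $\beta\le4T\log(2T)\,\bar\beta$, whatever the sign of $\lambda$, and \eqref{eq:Ismall} gives $\I_T\le CdL$.

If the condition in \eqref{eq:Slarge} holds, then $\bar\beta=1/\lambda$ and $S_T\le CdL$. Otherwise $\beta\le8d\log(2T)\,\bar\beta$, and \eqref{eq:Ssmall} gives $S_T\le Cd^2L^2$.\qed

\section{Proof of Propositions~\ref{prop:turan} and~\ref{prop:elim}}

\begin{proof}[Proof of Proposition~\ref{prop:turan}]
Join distinct $\theta,\theta'\in\Theta$ by an edge when both $\alpha(\theta')^\top\theta$ and $\alpha(\theta)^\top\theta'$ are negative. This graph has clique number $\eta$. By the theorem of \citet{ms}, two i.i.d.\ vertices are adjacent with probability at most $1-1/\eta$. If they are not adjacent, the event in the proposition holds for $(\theta,\theta')$ or for $(\theta',\theta)$. These two events have the same probability, so each has probability at least $1/(2\eta)$.

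Now let $q$ have level support, and let $M\le1$ be the maximum of $\mu^*$ on that support. On the event above, $\mu(\alpha(\theta'),\theta)\ge M/2$. The denominator in the definition of $\chi$ is therefore at least $M/(4\eta)$, and the numerator is at most $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elim}]
Fix $\theta$ in the support of $\rho$. Write $B=B(\theta)$ and $\E^\theta=\E[\,\cdot\mid\theta^*=\theta]$. Under this conditioning, $\theta_t$ still has law $\rho_t$ given $\hist_{t-1}$. Put $m_t=\rho_t(B)$, and tilt the posterior toward $B$:
\[
\tilde\rho_t(\theta')=\frac{\ind(\theta'\in B)+1/T}{m_t+1/T}\,\rho_t(\theta'),\qquad
\tilde\mu_t(a)=\sum_{\theta'}\tilde\rho_t(\theta')\,\mu(a,\theta').
\]
Let $\bar p_t$ and $\tilde p_t$ be the probabilities of the observed reward $R_t$ under the Bernoulli distributions with means $\bar\mu_t(A_t)$ and $\tilde\mu_t(A_t)$. Bayes' rule gives
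\[
\frac{m_{t+1}+1/T}{m_t+1/T}=\frac{\tilde p_t}{\bar p_t},
\qquad\text{and hence}\qquad
\sum_{t=1}^T\log\frac{\bar p_t}{\tilde p_t}=\log\frac{m_1+1/T}{m_{T+1}+1/T}\le\log(1+T).
\]
Taking expectations,
\begin{equation}\label{eq:tilt}
\E^\theta\sum_{t=1}^T\kl\big(\phi(Y_t),\tilde\mu_t(A_t)\big)\le\E^\theta\sum_{t=1}^T\kl\big(\phi(Y_t),\bar\mu_t(A_t)\big)+\log(1+T).
\end{equation}
By \eqref{eq:hkl} and the nonnegativity of $\kl$, the $t$-th term on the left is at least $\xi_t\big(\tilde\mu_t(A_t)/2-\phi(Y_t)\big)$.

Let
\[
F_t=\E^\theta\big[\xi_t\,\phi(X_t)\mid\hist_{t-1}\big]=\sum_{\theta'\in B}\rho_t(\theta')\,\mu^*(\theta')\le m_t.
\]
If $m_t>0$, the distribution $\rho_t(\cdot\mid B)$ has level support. The definition of $\chi$ then gives
\begin{align*}
\E^\theta\big[\xi_t\,\tilde\mu_t(A_t)\mid\hist_{t-1}\big]
&\ge\frac1{m_t+1/T}\sum_{\theta',\theta''\in B}\rho_t(\theta')\rho_t(\theta'')\,\mu(\alpha(\theta'),\theta'')\\
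&\ge\frac{m_t}{m_t+1/T}\cdot\frac{F_t}\chi\ \ge\ \frac{F_t-1/T}\chi.
\end{align*}
The resulting inequality is trivial if $m_t=0$. The left side of \eqref{eq:tilt} is thus at least
\[
\frac1{2\chi}\Big(\E^\theta\sum_{t=1}^T\xi_t\,\phi(X_t)-1\Big)-\E^\theta\sum_{t=1}^T\xi_t\,\phi(Y_t).
\]
Average over $\theta\sim\rho$. The right side of \eqref{eq:tilt} becomes $\I_T+\log(1+T)$, and rearranging proves the proposition.
\end{proof}

\end{document}
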